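\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\DeclareMathOperator{\KS}{C}
\DeclareMathOperator{\capa}{cap}
\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem{lemma}{\textsc{Lemma}}
\theoremstyle{definition}
\newtheorem*{definition}{\textsc{Definition}}
\theoremstyle{remark}
\newtheorem{question}{\textsc{Question}}

\title{How many bits is a combinator worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concrete definitions of Kolmogorov complexity usually involve some convention for feeding raw bits to a program. What happens if we drop it and just measure the size $L(x)$ of the shortest closed term that denotes $x$? We consider the $\lambda$-calculus with Tromp's binary size, and combinatory logic over any finite complete basis, such as $\{\mathsf S,\mathsf K\}$. Standard arguments show that the complexity $\KS(x)$ is asymptotic to $\rho L(x)$, where $\rho$ depends on the language.

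We prove that for each of these languages $\rho$ is not computable; in fact, it computes the halting problem. For combinatory logic we prove more: $\KS(x)=\rho L(x)+O(\log^2L(x))$, and the first $j$ binary digits of $\rho$ have complexity at least $j-O(\log^2j)$. So counting combinators does measure complexity, and quite precisely, but in a unit that is almost as incompressible as Chaitin's $\Omega$.
\end{abstract}

\section{Complexity and term size}

The Kolmogorov complexity $\KS(x)$ of a natural number $x$ is the length of the shortest binary string from which a fixed optimal decompressor produces $x$ (see~\cite{suv}; we identify numbers with strings, and logarithms are binary). Kolmogorov~\cite{kolmogorov} doubted that the decompressor could be chosen without arbitrariness, but expected reasonable choices to give nearly the same function. Bauwens, Kozachinskiy and Shen~\cite{bks} recently returned to this issue, asking whether one could agree on a specific language.

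There is an obvious way to avoid most of the arbitrary decisions: take a formalism that is older than the question, and count symbols. Let us see where it leads.

We write $M\simeq M'$ if the $\lambda$-terms $M$ and $M'$ are $\beta$-convertible. A closed term $t$ \emph{denotes} the number $x$ if
\[
t\,f\,z\simeq f^xz=f(f(\ldots(f\,z)\ldots)),
\]
where $f$ and $z$ are different variables. For example, the Church numeral $\bar x=\lambda fz.f^xz$ denotes~$x$. We consider two kinds of languages.

\begin{itemize}
\item In the \emph{$\lambda$-calculus}, programs are closed $\lambda$-terms. Their size is the length of Tromp's binary code~\cite{tromp}: each abstraction and each application costs $2$, and an occurrence of a variable costs $i+2$ if there are $i$ abstractions strictly between it and its binder.

\item A \emph{combinatory language} is given by a finite set of closed $\lambda$-terms, called \emph{letters}. Programs are formal expressions built from letters by application, and the size of a program is the number of letters in it. We always assume that the set of letters is \emph{complete}: every closed $\lambda$-term is convertible to a program. The main example is $\mathsf S=\lambda uvw.uw(vw)$, $\mathsf K=\lambda uv.u$; see~\cite[Section 8.1]{barendregt}.
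\end{itemize}

\begin{definition}
For each of these languages, let $L(x)$ be the minimal size of a program that denotes $x$, and let $N(n)$ be the number of $x$ such that $L(x)\le n$. The \emph{rate} of the language is
\[
\rho=\lim_{n\to\infty}\frac{\log N(n)}{n}.
\]
\end{definition}

The choice of numerals matters little: if another system of numerals can be converted to ours and back by closed terms, then $L$ changes by $O(1)$ and $\rho$ does not change. It is easy to show (Proposition~\ref{rate}) that the limit exists and that $\KS(x)/L(x)\to\rho$. So $\rho$ is the number of bits that one unit of size is worth. What is this number, say, for $\{\mathsf S,\mathsf K\}$?

Let $\rho_j=\lfloor2^j\rho\rfloor$, and let $B(m)$ be the largest number of complexity at most $m$ (the busy beaver function).

\begin{theorem}\label{noncomputable}
For the $\lambda$-calculus and for every combinatory language, the rate $\rho$ is not computable. Moreover, there are $\varepsilon>0$ and an algorithm that, given a sufficiently large $j$ and $\rho_j$, finds a number greater than $B(\varepsilon j)$.
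\end{theorem}

The running time of a halting computation is computable from its program, so upper bounds for $B$ solve the halting problem. Thus $\rho$ computes the halting problem. For combinators we can determine both $L$ and the complexity of $\rho$ up to polylogarithmic terms.

\begin{theorem}\label{precise}
For every combinatory language,
\[
\log N(n)=\rho n+O(\log^2n)\qquad\text{and}\qquad \KS(x)=\rho L(x)+O(\log^2L(x)).
\]
\end{theorem}

\begin{theorem}\label{omega}
For every combinatory language, $\varepsilon j$ in Theorem~\ref{noncomputable} can be replaced by $j-O(\log^2j)$. In particular, $\KS(\rho_j)\ge j-O(\log^2j)$.
\end{theorem}

All constants may depend on the language. Together these results give a mixed answer to the question about a non-arbitrary choice. The number of $\mathsf S$'s and $\mathsf K$'s is a correct measure of complexity with $O(\log^2)$ precision, with no conventions about input. But no computable factor converts it into bits, even with error $o(L(x))$.

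\section{Raw bits or pure terms?}

Counting the symbols of a pure formalism is an old idea. In his first paper on program size~\cite{chaitin1966}, Chaitin counted the states of bounded-transfer Turing machines, and used subadditivity to show that the number of states needed for the hardest $n$-bit strings is asymptotically proportional to $n$. Later he considered the size of LISP expressions~\cite[Chapter 5]{chaitin1987}. In LISP any expression can be quoted and inspected as data, so the coefficient is found by counting expressions.

To get optimal machines, Chaitin~\cite{chaitin1987} and Tromp~\cite{tromp} let the program read additional raw bits; these are among the concrete proposals reviewed in~\cite{bks}. Stay~\cite{stay} explains why something of this kind is needed: the syntax of terms already wastes a constant fraction of the code length. Counting terms gives upper bounds on the rate, for example $\rho\le3$ for $\{\mathsf S,\mathsf K\}$. There is also a literature on counting terms with given properties, such as normalizing combinators~\cite{bgz}.

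Our problem is different because we count \emph{values}. Many terms have the same value, many have none, and a term cannot look at the text of its argument. We do not know of earlier results on the computability of the rate for these languages, or on the error term.

The proofs borrow several ideas. In Section~\ref{dialogues} we cut a program into pieces and describe the computation as a dialogue between them, as is done in game semantics~\cite{hyland-ong}. In Section~\ref{probes} we use B\"ohm's tupling trick (\cite{bohm}, \cite[Section 10.3]{barendregt}) to conduct such a dialogue inside the language. Transcripts of dialogues are used in the same way as crossing sequences~\cite{hennie}. Finally, the digits of $\rho$ tell us when to stop an enumeration, as the digits of $\Omega$ do in~\cite{chaitin1975}.

\section{Why does the rate exist?}

In each of our languages every closed term is convertible to a program, and application adds at most $2$ to the sum of the sizes. If $t$ denotes $x$, then $(\lambda ufz.ufz)\,t\simeq\bar x$, so $\bar x$ is convertible to a program of size $L(x)+O(1)$. Partial computable functions are $\lambda$-definable. Therefore, for each such function $\varphi$,
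\begin{equation}\label{closure}
L(\varphi(x,y))\le L(x)+L(y)+O(1)
\end{equation}
whenever $\varphi(x,y)$ is defined. Appending binary digits one by one, we get $L(x)=O(\log(x+2))$.

The next statement is a combination of known arguments: Chaitin's subadditivity argument and the one used in the axiomatic characterization of complexity~\cite[Chapter~1]{suv}.

\begin{proposition}\label{rate}
In each of our languages the rate exists, is positive and finite, and is lower semicomputable. Moreover,

\textup{(a)} $\log N(n)\le\rho n+O(1)$;

\textup{(b)} $\KS(x)\le\rho L(x)+O(\log L(x))$;

\textup{(c)} if $\log N(n)\ge\KS(x)+1$, then $L(x)\le n+O(\log n)$.

\noindent Consequently, $\KS(x)/L(x)\to\rho$ as $x\to\infty$.
\end{proposition}

\begin{proof}
Applying~\eqref{closure} to a pairing function, we find a constant $c_0$ such that
\begin{equation}\label{super}
N(n+n'+c_0)\ge N(n)N(n').
\end{equation}
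By Fekete's lemma the limit exists and equals $\sup_n(\log N(n))/(n+c_0)$. This gives (a) and lower semicomputability, since the sets $\{x\colon L(x)\le n\}$ are uniformly enumerable. The rate is finite because there are $2^{O(n)}$ programs of size at most $n$, and positive because $L(x)=O(\log x)$.

For (b), specify $n=L(x)$ and the position of $x$ in the enumeration of $\{y\colon L(y)\le n\}$. For (c), regard the shortest description of $x$ as a number $p<2^{\KS(x)+1}$, and let $y$ be the $p$th element in the same enumeration. Then $x$ is computable from $y$ and $n$, and~\eqref{closure} applies.
\end{proof}

\section{Talking to pieces of a program}\label{dialogues}

By \emph{head reduction} we mean the repetition of the step
\[
(\lambda y.M)\,M_0M_1\ldots M_d\ \to\ M[y:=M_0]\,M_1\ldots M_d
\]
(we do not reduce under an abstraction). It goes on forever, or ends in an abstraction, or ends in a term $y\,M_1\ldots M_e$ with a variable $y$ at the head. We need two standard facts. First, a step remains a step after a substitution for free variables. Second, if $M\simeq y\,M_1\ldots M_e$, then the head reduction of $M$ ends in $y\,M'_1\ldots M'_e$ with $M'_i\simeq M_i$. The latter follows from the Church--Rosser and standardization theorems~\cite{barendregt}.

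A \emph{piece} is a $\lambda$-term whose free variables are among $h_1,h_2,\ldots$; these variables are called \emph{holes}. We talk to a piece $G$ as follows. The piece keeps a private list of terms $T_0,T_1,\ldots$, its \emph{entries}. Initially there is only $T_0=G$. A \emph{question} is a pair of numbers $(i,d)$. The piece applies $T_i$ to the next $d$ variables it has not yet used from a sequence $v_1,v_2,\ldots$, and performs the head reduction. If the result is $y\,M_1\ldots M_e$, it appends $M_1,\ldots,M_e$ to its list and gives the \emph{answer} $(y,e)$. We call $e$ the \emph{arity} of the answer. In all other cases no answer comes.

An algorithm may talk to several pieces. It sees only the \emph{transcript}, that is, the sequence of its questions (with their addressees) and the answers.

An \emph{assembly} is a list of pieces $G_0,\ldots,G_r$ where $G_a$ contains only holes $h_b$ with $a<b\le r$. Its \emph{result} is the closed term obtained from $G_0$ by substituting $G_1$ for $h_1$, then $G_2$ for $h_2$, and so on.

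\begin{lemma}\label{referee}
There is an algorithm, the \emph{referee}, that talks to the pieces of an assembly and halts with output $x$ if and only if the result of the assembly denotes $x$.
\end{lemma}

\begin{proof}
The referee links each variable in use in each piece to $f$, to $z$, or to an entry of some piece. (It knows the addresses of entries, though not their contents.) The hole $h_b$ is linked to entry $0$ of $G_b$. The referee sets a counter to $0$, asks $G_0$ the question $(0,2)$, and links the two new variables to $f$ and $z$. After an answer $(y,e)$ that has created entries $M_1,\ldots,M_e$, it acts as follows.
\begin{itemize}
\item If $y$ is linked to entry $i$ of $G_a$, it asks $G_a$ the question $(i,e)$ and links the new variables to $M_1,\ldots,M_e$.
\item If $y$ is linked to $f$ and $e=1$, it increments the counter and asks the same piece $(i,0)$, where $i$ is the address of $M_1$.
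\item If $y$ is linked to $z$ and $e=0$, it outputs the counter.
\end{itemize}
In the remaining cases it never halts.

Order the entries: first $G_r,\ldots,G_0$, then the others as they are created. Every free variable of an entry is linked to $f$, to $z$, or to an earlier entry. So we can define the \emph{expansion} $\hat T$ of an entry or variable $T$ by substituting recursively along the links. The \emph{current term} of a question is the expansion of the entry applied to the expansions of the new variables. The first current term is $t\,f\,z$, where $t$ is the result of the assembly.

If the answer is $(y,e)$, the current term head-reduces to $\hat y\,\hat M_1\ldots\hat M_e$ in as many steps as the piece has made. In the first case above this is exactly the next current term. In the second case it is $f$ applied to the next current term, and in the third case it is $z$. So if the referee outputs $x$, then $t\,f\,z\simeq f^xz$.

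Conversely, let the current term be convertible to $f^mz$. Then the piece answers, since an infinite head reduction, or one ending in an abstraction, would persist after substitution. The first case cannot repeat forever. Indeed, the total number of reduction steps is bounded by the length of the head reduction of the current term, and an answer obtained with no steps names a free variable of the entry itself, so it leads to an earlier entry. Hence a variable linked to $f$ or $z$ is eventually named. If $m=0$, we are in the third case. Otherwise we are in the second case, and the new current term is convertible to $f^{m-1}z$. Induction on $m$ finishes the proof.
\end{proof}

The answers of a piece depend only on this piece and on the questions it received. By induction on the length of the transcript, we get the \emph{mixing property}: if two assemblies $G_0,\ldots,G_r$ and $G'_0,\ldots,G'_r$ produce the same halting transcript with the referee, then so does every assembly that takes, for each $a$, either $G_a$ or $G'_a$. In particular, its result denotes the same number.

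\section{Can a program do the talking?}\label{probes}

A program cannot read the text of a piece, but it can play the role of the algorithm that asks the questions. For that it needs to know a bound $k$ on the arities of the answers.

Give $h_b$ the number $2b$ and $v_b$ the number $2b+1$. We use a standard representation of lists $[M_1,\ldots,M_e]$ of arbitrary terms, built from closed terms $\mathsf{nil}$ and $\mathsf{cons}$, with closed terms for the head, the tail and the emptiness test. By the fixed-point theorem there is a closed term $Q$ such that
\[
Q\,\bar0\,l\,c\,y\simeq y\,c\,l,\qquad Q\,\overline{k+1}\,l\,c\,y\simeq Q\,\bar k\,(\mathsf{cons}\,y\,l)\,c.
\]
The \emph{probe} $P_{k,c}=Q\,\bar k\,\mathsf{nil}\,\bar c$ collects $k$ arguments and hands them to the next one:
\[
P_{k,c}\,Y_1\ldots Y_k\,Z\simeq Z\,\bar c\,[Y_k,\ldots,Y_1].
\]
It is convertible to a program of size $L(k)+O(\log(c+2))$. Note that this may be small even if $k$ is huge. For a given $k$, let $M^*$ be the term obtained from $M$ by replacing every free variable by the probe $P_{k,c}$, where $c$ is the number of this variable.

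\begin{lemma}\label{internal}
For every algorithm that gets a number and talks to pieces, there is a closed term $E$ with the following property. If the algorithm, given $p$ and talking to $G_0,\ldots,G_r$, outputs $w$, and all answers have arity at most $k$, then
\[
E\,\bar k\,\bar p\,[G_0^*,\ldots,G_r^*]\simeq\bar w.
\]
The pieces need not form an assembly.
\end{lemma}

\begin{proof}
First we learn to take apart a term $P_{k,c}\,M_1\ldots M_e$ with unknown $c$ and unknown $e\le k$. Let
\[
Z_e=\lambda c\,l.\ \bar e\ \mathsf K\ [c,\bar e,l].
\]
This term takes $c$ and $l$, discards $e$ more arguments, and returns $[c,\bar e,l]$. Recursion on $k$ gives a closed term $W$ such that $W\,\bar k\,M\simeq M\,Z_kZ_{k-1}\ldots Z_0$ for all $M$. When $M\simeq P_{k,c}\,M_1\ldots M_e$, the probe collects $M_1,\ldots,M_e,Z_k,\ldots,Z_{e+1}$, and therefore
\[
W\,\bar k\,M\simeq Z_e\,\bar c\,l\,Z_{e-1}\ldots Z_0\simeq[\bar c,\bar e,l],
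\]
where the last $e$ items of the list $l$ are $M_e,\ldots,M_1$.

Now suppose that a piece answers a question by reducing $T_i\,v_{s+1}\ldots v_{s+d}$ to $y\,M_1\ldots M_e$, where $e\le k$ and $y$ has number $c$. Then
\[
T_i^*\,v_{s+1}^*\ldots v_{s+d}^*\simeq P_{k,c}\,M_1^*\ldots M_e^*.
\]
Given the list of starred entries and the numerals for $k,i,s,d$, a fixed closed term can form the left-hand side and apply $W\bar k$ to it. This produces the answer (as two numerals) and the new starred entries.

The term $E$ is a loop, defined by the fixed-point theorem, that keeps the transcript and the lists of starred entries of all pieces. The next action of the algorithm is a partial computable function of $p$ and the transcript, so it is $\lambda$-definable. If this action is a question, $E$ processes it as described; if it is an output, $E$ returns it. All the equations used are conversions, so the order of evaluation plays no role.
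\end{proof}

Let us record what this means for sizes in a combinatory language. Suppose there are at most $r+1$ pieces, built by application from letters and holes. Suppose that together they contain $n$ letters and one occurrence of each of $h_1,\ldots,h_r$. We pay for $r$ probes, one more copy of $\bar k$, the numeral $\bar p$, and $O(1)$ per piece. So
\begin{equation}\label{price}
L(w)\le n+(r+1)\bigl(L(k)+O(\log(r+2))\bigr)+L(p).
\end{equation}

\section{The rate is not computable}\label{abbreviations}

Here is the idea. Knowing $\rho$ approximately, we can find a family of programs whose rate is almost optimal. If we had a short unused name, we could use it to abbreviate a frequent fragment of these programs, and the rate would exceed $\rho$. A probe with large enough $k$ works as such a name. Hence no large enough $k$ has a short program.

We will use the following way to cut the syntax tree of a program. Fix $b\ge2$. While at least $b$ nodes remain, remove a minimal subtree of the remaining tree that has at least $b$ nodes. The removed parts are called \emph{fragments}. Nodes have at most two children, so each fragment has between $b$ and $2b-1$ nodes, and fewer than $b$ nodes are left at the end. A \emph{gap} of a fragment is a place where an earlier fragment was attached to it. If there are $q$ fragments, they have at most $q$ gaps in total. So \emph{at least half of the fragments have at most one gap}.

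\begin{lemma}\label{macro}
Fix one of our languages and a rational $\delta>0$. There is a positive integer $c$ such that the following holds for all $b\ge c$ and $n\ge3b/\delta$. Given a program $t$ of size at most $n$ with at least $\delta n$ nodes, one can compute an assembly $G_0,G_1$ such that
\begin{itemize}
\item its result is convertible to $t$;
\item $G_1$ is convertible to a program of size $O(b^2)$;
\item substituting any program of size at most $b/2-1$ for $h_1$ in $G_0$ gives a program of size at most $(1-2^{-cb})n$.
\end{itemize}
\end{lemma}

\begin{proof}
Cut $t$ as described. There are $q\ge(\delta n-b)/(2b)\ge\delta n/(3b)$ fragments.

\emph{Combinatory languages.} A fragment $F$ with at most one gap contains at least $b/2$ letters. There are $2^{O(b)}$ possibilities for it, so one of them occurs as a fragment at least $q\,2^{-O(b)}\ge2^{-cb}n$ times. If it has a gap, let $G_1=\lambda y.F[y]$ and replace each of these occurrences $F[u]$ by $h_1u$. If it has none, let $G_1=F$ and replace the occurrences by $h_1$. This defines $G_0$. The usual elimination of one abstraction by $\mathsf S$ and $\mathsf K$ converts $G_1$ to a program of size $O(b)$. After the substitution for $h_1$, each replacement saves at least one letter.

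\emph{The $\lambda$-calculus.} Now we have to take care of variables. Assume that all binders in $t$ have different names. The \emph{weight} of a fragment is the total cost of its nodes, plus the number of pairs consisting of an abstraction in this fragment and a variable occurrence in $t$ such that the abstraction lies strictly between the occurrence and its binder. By the definition of size, the weights sum to at most $2n$. So at most $q/4$ fragments have weight greater than $8n/q=O(b)$. Hence at least $q/4$ fragments have weight $O(b)$ and at most one gap.

Let $F$ be such a fragment, and let $u$ be the subterm of $t$ in its gap. Let $X$ list the variables that occur in $F$ and are bound above it. Let $Y$ list the variables that are bound in $F$ and occur in $u$. In each list the binders lie on one path, and we order the list from the outermost binder inwards. Each variable is separated from its binder by the binders of all the later variables in its list. So $\binom{|X|}2$ and $\binom{|Y|}2$ do not exceed the weight of $F$, and both lists have length $O(\sqrt b)$. The term
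\[
G_1=\lambda X\,y.\,F[y\,Y]
\]
is closed, and $G_1\,X\,(\lambda Y.u)\simeq F[u]$. (If there is no gap, omit $y$ and the last argument.) It has $O(b)$ nodes and hence size $O(b^2)$. Up to renaming of variables, it is determined by the binary codes of the nodes of $F$, the position of the gap, and the set $Y$. This is $O(b)$ bits, so at least $2^{-cb}n$ of our fragments give the same $G_1$, if $c$ is large enough. To get $G_0$, replace $F[u]$ by $h_1\,X\,(\lambda Y.u)$ for each of them.

A replacement keeps $|X|$ variable occurrences and $|Y|$ abstractions of $F$, deletes its other nodes, and adds $h_1$ and at most $|X|+1$ applications. No surviving occurrence gets a new abstraction between itself and its binder, so none becomes more expensive. Every deleted node costs at least $2$. If $h_1$ is replaced by a program of size $s$, each replacement thus saves at least $2b-O(\sqrt b)-s$. This is at least $1$ when $s\le b/2$ and $b$ is large.
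\end{proof}

\begin{proof}[Proof of Theorem~\ref{noncomputable}]
A program of size at most $n$ with $\nu$ nodes is determined by the kinds of its nodes in prefix order and, for the $\lambda$-calculus, by their costs. For $\nu\le n$ this gives at most $2^{O(\nu)}\binom n\nu$ possibilities. So we can fix a rational $\delta>0$ such that, for large $n$, at most $2^{\rho n/2}$ of these programs have fewer than $\delta n$ nodes. Take $c$ from Lemma~\ref{macro}.

Given a large $j$ and $\rho_j$, let $b=\lfloor j/(2c)\rfloor$ and $\alpha=(\rho_j-1)/2^j$. Then $\rho-2^{1-j}<\alpha<\rho$. Search for some $n\ge2^j$ and at least $2^{\alpha n}$ programs of size at most $n$ that denote different numbers. The search terminates because $\alpha<\rho$. At least half of the programs found have at least $\delta n$ nodes; keep only these. Apply Lemma~\ref{macro} to each of them and run the referee on the resulting assembly. All these runs halt. Output the largest arity $k_0$ that appears in them.

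We claim that \emph{$L(k)>b/4$ for every $k\ge k_0$}. Suppose this fails for some $k$. Then the probe for $h_1$ is convertible to a program of size $b/4+O(1)\le b/2-1$. By Lemma~\ref{internal}, applied to the referee, each of the at least $2^{\alpha n-1}$ numbers we kept has a program of size at most $(1-2^{-cb})n+O(b^2)$. Proposition~\ref{rate}(a) gives
\[
\alpha n-1\le\rho(1-2^{-cb})n+O(b^2).
\]
Dividing by $n$, we get
\[
\rho\,2^{-j/2}\le\rho\,2^{-cb}\le2^{1-j}+O(j^22^{-j}),
\]
which is false for large $j$. This proves the claim.

Since $L(k)=O(\KS(k)+1)$, every $k\ge k_0$ has complexity greater than $\varepsilon j$ for a suitable $\varepsilon>0$. This means that $k_0>B(\varepsilon j)$. If $\rho$ were computable, we would have $\KS(k_0)=O(\log j)$, a contradiction.
\end{proof}

\begin{question}
Is Chaitin's constant for bounded-transfer Turing machines~\cite{chaitin1966} computable? We do not see what could serve as a probe in that model.
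\end{question}

\section{How precise is the conversion?}

From now on the language is combinatory. Inequality~\eqref{super} builds good long programs from good short ones. To bound the error term we need the opposite direction, so we cut long programs into short pieces. The difficulty is that a piece usually denotes nothing by itself and may fail to answer an unexpected question. We need a way to count pieces that takes this into account.

A \emph{test} is a finite decision tree for talking to one piece: inner nodes carry questions, and the edges leaving a node carry different answers. A piece may reach a leaf; it may also give no answer, or an answer for which there is no edge. The \emph{capacity} $\capa\mathcal G$ of a finite nonempty class $\mathcal G$ of pieces is the maximum, over all tests, of the number of leaves reached by members of $\mathcal G$. Clearly $1\le\capa\mathcal G\le|\mathcal G|$.

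One might fear that pieces reveal more together than separately, since one of them could tell us which questions are safe for another. The next lemma shows that this does not happen.

\begin{lemma}\label{product}
Let $\mathcal G_0,\ldots,\mathcal G_r$ be finite nonempty classes of pieces. The results of assemblies with $G_a\in\mathcal G_a$ denote at most $\prod_a\capa\mathcal G_a$ different numbers.
\end{lemma}

\begin{proof}
The halting transcripts of the referee on these assemblies form a finite tree. At each inner node the next question and its addressee are determined, and the branches correspond to the answers. It is enough to bound the number of leaves.

Let $\tau$ be a dialogue that is possible with some member of $\mathcal G_a$. Consider the members of $\mathcal G_a$ that answer as in $\tau$, and let $c_a(\tau)\ge1$ be the maximal number of leaves they reach in a test performed after $\tau$. If $\tau_1,\ldots,\tau_m$ extend $\tau$ by the same question and different answers, then
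\[
c_a(\tau)\ge c_a(\tau_1)+\ldots+c_a(\tau_m),
\]
because we can ask this question and then continue with the best test for each $\tau_i$.

Assign to each node of our tree the product $\prod_ac_a(\tau^a)$, where $\tau^a$ is the part of the transcript so far that involves piece $a$. Only one factor changes at each step, so the product at a node is at least the sum of the products at its children. It is at least $1$ at each leaf and equals $\prod_a\capa\mathcal G_a$ at the root.
\end{proof}

For $i+r\ge1$, let $\mathcal G(i,r)$ be the class of pieces built by application from $i$ letters and one occurrence of each of $h_1,\ldots,h_r$.

\begin{lemma}\label{capacity}
There is a positive integer $A$ such that, for all $b\ge2$ and $i,r\le2b$,
\[
\capa\mathcal G(i,r)\le N\bigl(i+A(r+1)\lceil\log b\rceil\bigr).
\]
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\log\capa\mathcal G(i,r)\rfloor$. Then $\ell=O(b\log b)$, so the triple $p=(i,r,\ell)$ takes $O(\log b)$ bits. Given $p$, we can search for a test and $2^\ell$ members of the class that reach different leaves of it. Let $k$ be the largest arity in the first test found. By~\eqref{closure}, both $L(p)$ and $L(k)$ are $O(\log b)$.

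Apply~\eqref{price} to the algorithm that, given $p$, finds this test, performs it, and outputs the number of the leaf reached. We get $2^\ell$ different numbers with programs of size $i+O((r+1)\log b)$. The remaining factor $2$ is absorbed by $A$, because of~\eqref{super}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{precise}]
Let $D(n)=\rho n-\log N(n)$. We know that $D(n)\ge-O(1)$. First we show that $D$ is small somewhere at every scale: for large $b$,
\begin{equation}\label{somewhere}
\Delta:=\min\{D(m)\colon b/2\le m\le2b\}\le O(\log b).
\end{equation}
We may assume that $\Delta\ge0$. Consider a program with exactly $M\ge3b$ letters, hence with $2M-1$ nodes. Cut it as in Section~\ref{abbreviations}. The number $q$ of fragments satisfies $2M/(3b)\le q\le2M/b$. Number the fragments and the remainder (if it is nonempty) in prefix order, and put the corresponding holes in the gaps. We get an assembly whose result is our program.

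The \emph{outline} of this assembly consists of the plane tree formed by the pieces and the number of letters in each piece. There are $2^{O((M/b)\log b)}$ outlines. Fix one. Up to renaming of holes, piece $a$ then belongs to a fixed class $\mathcal G(i_a,r_a)$, where $i_a\le b$, $r_a\le2b$, $\sum i_a=M$ and $\sum r_a\le q$. By Lemma~\ref{capacity} and Proposition~\ref{rate}(a),
\[
\log\capa\mathcal G(i_a,r_a)\le\rho\,i_a+O((r_a+1)\log b).
\]
At least $q/2\ge M/(3b)$ of the pieces have $r_a\le1$ and $b/2\le i_a\le b$. For them the argument of $N$ in Lemma~\ref{capacity} lies between $b/2$ and $2b$, so we may subtract $\Delta$ from the right-hand side.

Apply Lemma~\ref{product} and sum over all outlines. The logarithm of the number of values of programs of size $M$ is at most
\[
\rho M+\frac Mb\Bigl(O(\log b)-\frac\Delta3\Bigr),
\]
where the constant does not depend on $M$ or $b$. If the expression in parentheses were negative, then, keeping $b$ fixed and summing over $M\le n$, we would get $\lim(\log N(n))/n<\rho$. This proves~\eqref{somewhere}.

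Now let $n$ be large. Apply~\eqref{somewhere} with $b=\lfloor n/3\rfloor$, and let $m$ be the point where the minimum is attained. By~\eqref{super},
\[
D(n)\le D(m)+D(n-m-c_0)+\rho c_0\le D(n-m-c_0)+O(\log n),
\]
and $n/4\le n-m-c_0\le0.9n$. After $O(\log n)$ such steps we reach a bounded argument. Hence $D(n)=O(\log^2n)$, which is the first statement.

It follows that $\log N(n)\ge\KS(x)+1$ for some $n=\KS(x)/\rho+O(\log^2\KS(x))$. Proposition~\ref{rate}(c) gives
\begin{equation}\label{upper}
\rho L(x)\le\KS(x)+O(\log^2\KS(x)).
\end{equation}
Together with Proposition~\ref{rate}(b), this proves the second statement.
\end{proof}

The error term in $\KS(x)\approx\rho L(x)$ cannot be $o(\log L(x))$. Indeed, $L$ is subadditive up to $O(1)$, while a counting argument gives pairs of strings of total length $n$ whose complexity is at least $n+\log n-O(1)$.

\begin{question}
Is the true error term logarithmic? What is it for the $\lambda$-calculus, where pieces have to exchange bound variables?
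\end{question}

\section{The rate and $\Omega$-numbers}

In Section~\ref{abbreviations} we lost a constant factor when we counted all possible fragments. To avoid this loss, we use probes differently: we store information in the choice of the \emph{places} where a program is cut. A cut in a program of size $n$ should carry about $\log n$ bits, so a probe must cost at least that much. We have to check that different cuts can be told apart, and for shortest programs this follows from the mixing property.

Order programs by size, and programs of equal size lexicographically in prefix notation. Replacing an occurrence of a subterm by an earlier expression makes the whole program earlier.

Fix $r$. A \emph{selection} in a program $t$ is a set of $r$ proper subterms that are different as expressions. List them in decreasing order, $u_1,\ldots,u_r$, and cut $t$ at the leftmost occurrence of each $u_a$, putting $h_a$ there. This gives an assembly $G_0,\ldots,G_r$ with result $t$, in which each hole occurs once. Its \emph{scheme} says which piece contains each hole; there are at most $r^r$ schemes.

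Call $t$ \emph{rigid} if it denotes a number, and different selections with the same scheme give different transcripts of the referee. The set of rigid programs is enumerable uniformly in $r$: once $t$ is seen to denote a number, all its transcripts can be computed.

\begin{lemma}\label{rigid}
The earliest program that denotes $x$ is rigid, for every $r$.
\end{lemma}

\begin{proof}
Suppose that different selections $(u_a)$ and $(u'_a)$ in this program $t$ have the same scheme and the same transcript. Choose $a$ such that $u_a\ne u'_a$. By symmetry we may assume that $u'_a$ is earlier than $u_a$. Take piece $a$ and its descendants from the second assembly, and all other pieces from the first. The result is $t$ with one occurrence of $u_a$ replaced by $u'_a$. It is earlier than $t$, and by the mixing property it denotes $x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{omega}]
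Let $j$ be large, $n=2^j$ and $r=j^2$. Note that $\rho_j=\lfloor\rho n\rfloor$. By Theorem~\ref{precise}, $N(n)\ge2^\ell$ for $\ell=\rho_j-A'j^2$, where $A'$ is a suitable integer constant. Given $j$ and $\rho_j$, search for $2^\ell$ rigid programs of size at most $n$ that denote different numbers. They exist by Lemma~\ref{rigid}. Run the referee on all selections in all these programs, and output the largest arity $k_0$ that appears.

A program with at most $d$ different subterms can be written in $d$ lines, each of which is a letter or an application of one earlier line to another. So there are at most $(d^2+O(1))^d$ such programs. For $d=\lfloor\rho n/(4j)\rfloor$ this is less than $2^{\ell-1}$. Thus at least $2^{\ell-1}$ of our programs have at least $d$ different proper subterms. By rigidity, each of them gives at least
\[
\binom dr\Big/r^r\ge(d/r^2)^r=2^{r(j-O(\log j))}
\]
different transcripts. Different programs give different transcripts, since a transcript determines the number denoted.

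Take any $k\ge k_0$, and apply~\eqref{price} to the algorithm that acts as the referee but outputs the transcript. Each of our transcripts has a program of size at most $n+(r+1)(L(k)+O(\log j))$. By Proposition~\ref{rate}(a),
\[
\ell-1+r\bigl(j-O(\log j)\bigr)\le\rho n+(r+1)\bigl(\rho L(k)+O(\log j)\bigr).
\]
Since $\rho n-\ell=O(j^2)=O(r)$, division by $r+1$ gives
\[
\rho L(k)\ge j-O(\log j).
\]
By~\eqref{upper}, $\KS(k)\ge j-O(\log^2j)$. This holds for all $k\ge k_0$, so $k_0>B(j-O(\log^2j))$. Finally, $k_0$ was computed from $j$ and $\rho_j$, so $\KS(\rho_j)\ge\KS(k_0)-O(\log j)\ge j-O(\log^2j)$.
\end{proof}

Thus the rate of every combinatory language is a lower semicomputable real of effective Hausdorff dimension $1$. In particular it is normal in every base, because a bias in the frequencies of blocks would compress infinitely many of its prefixes by a constant factor. Recall that $\Omega$-numbers are exactly the Martin-L\"of random lower semicomputable reals in $(0,1)$; see~\cite[Section 5.7]{suv}. Theorem~\ref{omega} falls short of randomness by the $O(\log^2j)$ term.

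\begin{question}
Is the fractional part of the rate of $\{\mathsf S,\mathsf K\}$ an $\Omega$-number? Does the rate of the $\lambda$-calculus have dimension $1$? (Theorem~\ref{noncomputable} shows only that its dimension is positive.)
\end{question}

\begin{thebibliography}{99}

\bibitem{kolmogorov}
A.N.~Kolmogorov, Three approaches to the quantitative definition of information, \emph{Problemy Peredachi Informatsii}, \textbf{1}(1), 3--11 (1965).

\bibitem{hennie}
F.C.~Hennie, One-tape, off-line Turing machine computations, \emph{Information and Control}, \textbf{8}(6), 553--578 (1965).

\bibitem{chaitin1966}
G.J.~Chaitin, On the length of programs for computing finite binary sequences, \emph{Journal of the ACM}, \textbf{13}(4), 547--569 (1966).

\bibitem{bohm}
C.~B\"ohm, Alcune propriet\`a delle forme $\beta$-$\eta$-normali nel $\lambda$-$K$-calcolo, \emph{Pubblicazioni dell'Istituto per le Applicazioni del Calcolo}, \textbf{696}, Rome (1968).

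\bibitem{chaitin1975}
G.J.~Chaitin, A theory of program size formally identical to information theory, \emph{Journal of the ACM}, \textbf{22}(3), 329--340 (1975).

\bibitem{barendregt}
H.P.~Barendregt, \emph{The Lambda Calculus: Its Syntax and Semantics}, revised edition, North-Holland, 1984.

\bibitem{chaitin1987}
G.J.~Chaitin, \emph{Algorithmic Information Theory}, Cambridge University Press, 1987.

\bibitem{hyland-ong}
J.M.E.~Hyland, C.-H.L.~Ong, On full abstraction for PCF: I, II, and III, \emph{Information and Computation}, \textbf{163}(2), 285--408 (2000).

\bibitem{stay}
M.~Stay, \emph{Very simple Chaitin machines for concrete AIT}, arXiv:cs/0508056 (2005).

\bibitem{tromp}
J.~Tromp, Binary lambda calculus and combinatory logic. In: C.~Calude (ed.), \emph{Randomness and Complexity, from Leibniz to Chaitin}, World Scientific, 2007, 237--260.

\bibitem{bgz}
M.~Bendkowski, K.~Grygiel, M.~Zaionc, \emph{On the likelihood of normalisation in combinatory logic}, arXiv:1607.04908 (2016).

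\bibitem{suv}
A.~Shen, V.A.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

\bibitem{bks}
B.~Bauwens, A.~Kozachinskiy, A.~Shen, \emph{All Kolmogorov complexity functions are optimal, but are some more optimal?}, arXiv preprint (June 2025).

\end{thebibliography}
\end{document}
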